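# Multi-Pass Plans for Reproducing the Isotonic Estimate of a Regression Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a data set does not fit in memory, a threshold of a monotone regression function can be located by zooming in over several stages. We ask how closely any such plan can reproduce the isotonic estimate computed from all the data. For $N$ independent records, read $k$ times with $N^\beta$ bits of memory, the smallest attainable distance is $N^{-1/3-\beta U(k-1)+o(1)}$, until exact reproduction becomes possible at the critical value $\beta=2/\{3U(k-1)\}$. Here $U$ is the renewal function of a universal distribution on $[0,1]$, defined by filtering a Bessel process. The lower bound holds for all plans at each fixed regression function, even a known one. The optimal plan tracks many windows and revises them while reading. For every $k\ge2$ it needs polynomially less memory than its counterpart that zooms only between passes.

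## 1. Introduction

Suppose that a very large, unsorted file lists a covariate and a response, and that the quantity of interest is the covariate value $d_0$ at which the monotone mean response crosses a given level. An analyst who can hold the file in memory fits an isotonic regression and reports the crossing point $d_I$. A second analyst can only scan the file a few times, retaining a small summary. How close can the second analyst come to the first one's answer?

The question is prompted by Tang, Banerjee, Michailidis and Mankad (2013). They accelerate the estimation of $d_0$ by applying isotonic regression twice, the second time in a small window around the first estimate. Related plans are studied by Tang, Banerjee and Michailidis (2011) and Mallik, Banerjee and Michailidis (2014). In the fuel efficiency example of the 2013 paper, the benchmark is the full-data estimate $d_I$. Its closing discussion suggests that, for files exceeding the memory, enough stages should match the performance of that estimate.

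If matching means having the same limit distribution, the suggestion is correct and the cost is small. Banerjee and Durot (2018) recover the limit law of the full-data estimator from slightly more than $N^{1/3}$ bins, and for a single threshold only the bins near $d_0$ matter. Recovering the estimate itself is harder. About $N^{2/3}$ records compete to be $d_I$, and the noise decides among them.

The analogous question for the median is classical. Munro and Paterson (1980) select it in $k$ passes with memory about $N^{1/k}$. Guha and McGregor (2009) show that in a randomly ordered file, $O(\log\log N)$ passes and polylogarithmic memory suffice. Closer to our problem, Pham, Ta and Vu (2024) and Ta and Vu (2026) approximate the loss of the best decision tree split on worst-case streams, the latter with one-pass lower bounds. We know of no earlier determination of the memory needed to reproduce a cube-root estimator under its own sampling model.

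A first guess comes from ordinary zooming. With $b$ bins, each pass shrinks the window by a factor of about $b$, so memory $N^{2/(3k)}$ should suffice and might seem necessary. It is not necessary once $k\ge2$. A fraction of the file already confines $d_I$ to a sparse collection of small windows, and the memory released in this way can be reused before the pass ends. We determine exactly how much this gains in the exponent, and prove that no other device gains more.

Section 2 describes the plan and states the results. Section 3 evaluates the exponents, and Section 4 concludes. Proofs are in the Appendix.

## 2. Multi-Pass Adaptive Procedures

### 2.1 The Full-Data Estimator and the Memory Constraint

The file consists of i.i.d. records $(X_i,Y_i)$, $i\le N$, with $Y_i=m(X_i)+\epsilon_i$. The level $\theta_0$ is given.

**Assumption A.** The covariate is uniform on $[0,1]$. The function $m$ is nondecreasing on $[0,1]$ and continuously differentiable near $d_0\in(0,1)$, with $m(d_0)=\theta_0$ and $m'(d_0)>0$. The error is independent of the covariate. It has mean zero, variance $\sigma^2$, a bounded density, and $Ee^{c|\epsilon|}<\infty$ for some $c>0$.

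Let $m_I$ be the isotonic regression of the whole file, and put $d_I=\inf\{x:m_I(x)\ge\theta_0\}$. We write w.h.p. for "with probability tending to one". By the convex minorant description of $m_I$, w.h.p. $d_I$ is the covariate value that is the largest minimizer of
$$S(x)=\sum_{i=1}^N(Y_i-\theta_0)1\{X_i<x\}.$$

A *$(k,b)$-plan* reads the records in the order $1,\dots,N$, does so $k$ times, and is in one of at most $2^b$ states between consecutive records. It may use $N$, its current position, external randomness and unlimited computation. Its output $\tilde d$ is computed from the final state.

We say that the plan *reproduces* $d_I$ if $|\tilde d-d_I|\le N^{-3}$. This singles out the correct record, since w.h.p. all covariate spacings exceed $N^{-5/2}$.

### 2.2 What a Fraction of the File Reveals

Near its minimum, $S$ resembles Brownian motion. To represent a fraction $\rho$ of the file, let $Z,W'$ be independent standard Brownian motions on $[0,1]$ and set
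$$W=\sqrt\rho\,Z+\sqrt{1-\rho}\,W'.$$
Divide $[0,1]$ into $B$ equal cells, and let $J$ be the cell containing the minimizer of $W$. Let $p_z$ be the law of $J$ when $Z$ is replaced by the path $z$, with ties broken to the left.

Next, let $R$ be a three-dimensional Bessel process started at 0. Put $\Gamma=\sqrt\rho\,R+\sqrt{1-\rho}\,W''$, where $W''$ is an independent Brownian motion. Define
$$D(\rho)=1-\rho\,E\Big[\big\{E(R_1^{-1}\mid \Gamma_v,\ v\le1)\big\}^2\Big],\qquad 0\le\rho\le1,\tag{2.1}$$
and $D(\rho)=0$ for $\rho>1$.

**Proposition 1.** *For $\rho\in[0,1]$, $-\log p_Z(J)/\log B\to D(\rho)$ in probability as $B\to\infty$. On $[0,1]$ the function $D$ is continuous, concave and nonincreasing, with $D(1)=0$ and*
$$1-\rho\le D(\rho)\le1-2\rho/\pi.$$

Thus a fraction $\rho$ of the file leaves about $B^{D(\rho)}$ of the $B$ cells in contention.

Let $\xi_1,\xi_2,\dots$ be i.i.d. with $P(\xi_1>\rho)=D(\rho)$. Their renewal function is
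$$U(x)=1+\sum_{j\ge1}P(\xi_1+\dots+\xi_j\le x),\qquad x\ge0.$$
Decomposing according to the last renewal in $[0,x]$ gives
$$\int_{[0,x]}D(x-y)\,U(dy)=1,\tag{2.2}$$
where $U$ has a unit atom at 0.

**Remark 2.1.** Informally, (2.2) says that the memory is always full. Suppose that after $x$ passes the plan works at resolution $b^{-U(x)}N^{-1/3}$. The scales introduced at time $y$ have seen a fraction $x-y$ of the file, so they multiply the number of candidates by $b^{D(x-y)U(dy)}$. The product of these factors is $b$.

### 2.3 The Adaptive Procedure

A *cell of level $l$* is an interval $[i,i+1)N^{-1/3}B^{-l}$. It has $B$ children at level $l+1$. Let $\mathcal L_\rho(z)$ consist of the $\lceil B^{D(\rho)+\eta}\rceil\wedge B$ most probable cells under $p_z$. The constants $B,t,L,\eta$ and the schedule $r(l)$ are specified in Section 2.5.

1. **Pilot.** From the first $n_0\sim N/B$ records, obtain an estimate $\hat\sigma$ and at most $12B$ level-0 cells surrounding $d_0$. Call these cells *live*, and ignore the pilot records from now on.

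2. **Segments.** Divide the other records into $t$ consecutive segments of $n$ records each. The $k$ passes consist of $kt$ *steps*, each reading one segment. The last pass begins with step $s^*=(k-1)t+1$.

3. **Opening.** Open each level $l<L$ at the start of step $r(l)\le s^*$, in increasing order of $l$. Every live cell of that level receives $B^3$ equal bins, and all its children become live. For $t$ steps, each bin accumulates $Y_i-\theta_0$ over the records falling in it.

4. **Pruning.** At the start of each step $s\le s^*$, before any opening, consider each live cell $I$ whose bins have seen $\rho t\ge1$ segments. Interpolate its cumulative bin sums linearly, map $I$ onto $[0,1]$, and divide by $\hat\sigma(\rho tn|I|)^{1/2}$. Call the result $\tilde Z_I$. Delete the children outside $\mathcal L_\rho(\tilde Z_I)$, together with their descendants.

5. **Last pass.** Call the live cells of level $L$ *leaves*, and let $S'$ be $S$ without the pilot records. Compute $S'$ at the left endpoint of each leaf, and report the endpoint with the smallest value. In the *exact version*, also store the records in the leaves, and report the stored covariate at which $S'$ is smallest.

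Discarding candidates on the evidence of part of an i.i.d. stream is an old idea (Munro and Paterson 1980; Domingos and Hulten 2000). Here it is applied at many scales at once, each having seen a different fraction of the file.

### 2.4 Asymptotic Properties

**Theorem 2.** *Let Assumption A hold, and fix $k\ge1$ and $\beta>0$.*

*(i) If $\beta U(k-1)<a<2/3$, then every sequence of $(k,N^\beta)$-plans satisfies*
$$P\big(|\tilde d-d_I|\le N^{-1/3-a}\big)\to0,$$
*even if the plans depend on $m$ and on the error distribution.*

*(ii) If $0<a<\min\{\beta U(k-1),2/3\}$, then the procedure of Section 2.3 is a $(k,N^\beta)$-plan for which this probability tends to one. If $\beta U(k-1)>2/3$, its exact version is a $(k,N^\beta)$-plan that reproduces $d_I$ w.h.p. Neither version uses knowledge of $m$ or of the error distribution.*

**Remark 2.2.** Part (i) involves no least favorable regression function and no adversarial ordering. It covers every multistage scheme whose data are collected in $k$ scans of the file, however many stages it has.

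**Remark 2.3.** By part (ii), one pass and any $\beta>0$ give $\tilde d-d_I=o_P(N^{-1/3})$. The output then has the same Chernoff limit as $d_I$.

### 2.5 Implementation Issues

**The schedule.** Fix a small $\delta\in(0,1/3)$. Since $U$ is right-continuous and $D$ is uniformly continuous, we can choose $t\ge2$ with
$$U(s^*/t)\le(1+\delta)U(k-1),\qquad U(k)\sup_{|x-y|\le2/t}|D(x)-D(y)|\le\delta.$$
Take an integer $M\ge(s^*+7)/\delta$ with $M\ge10\beta$. Put
$$h_0=0,\qquad h_s=\lfloor MU(s/t)\rfloor\ \ (s\ge1),\qquad h=h_{s^*},\qquad\eta=1/h.$$
Set $r(l)=r$ when $h_{r-1}\le l<h_r$. Then
$$\Big|\sum_{l<h_s}D\Big(\frac{s-r(l)+i}{t}\Big)-M\Big|\le2\delta M,\qquad1\le s\le s^*,\quad i\in\{0,2\}.\tag{2.3}$$
To see this, take $x=s/t$ in (2.2). Replace the integrand by $D((s-r+i)/t)$ on $((r-1)/t,r/t]$, including 0 in the first interval. This changes the integral by at most $\delta$. After multiplication by $M$, rounding the $h_r$ adds an error of at most $s^*\le\delta M$.

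For the procedure, take
$$B=\lfloor N^{\beta/\{(1+3\delta)M\}}\rfloor\le N^{1/10},\qquad L=\min(h,L_0),$$
where $L_0$ is the largest integer with $B^{L_0+3}\le N^{2/3}$.

**The pilot.** Divide $[0,1]$ into blocks of length $w=BN^{-1/3}$. Use half of the pilot for $O(\log N)$ rounds of bisection, with equally many fresh records in each round. In a round, sum $Y_i-\theta_0$ over the middle remaining block. If the sum is positive, discard all blocks beyond its right neighbor. Otherwise discard all blocks beyond its left neighbor. Stop when at most ten blocks remain, and add one on each side.

The block containing $d_0$ can be lost only through a wrong sign in a block on which $|m-\theta_0|\ge cw$. By Chebyshev's inequality, this has probability $O(\log N/(n_0w^3))=O(B^{-2}\log N)$ per round. Hence w.h.p. the retained cells cover $[d_0-w,d_0+w]$.

Let $\hat\sigma^2$ be the average of $(Y_i-\theta_0)^2$ over the records in the second half of the pilot that fall in these cells. Their number is of order $N^{2/3}$ and the bias is $O(w^2)$, so $\hat\sigma-\sigma=O_P(N^{-1/3})$.

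**Rounding.** Stored covariates and summands are rounded to multiples of $N^{-5}$. W.h.p. every stored number then takes $O(\log N)$ bits, and every sum is accurate to $N^{-4}$. Since the error density is bounded, w.h.p. distinct values of $S'$ differ by more than $N^{-3}$. Rounding therefore does not affect the final minimization. The plan halts if it would exceed its memory.

## 3. Performance of the Procedures

By Theorem 2, the critical memory exponent for reproducing $d_I$ in $k$ passes is
$$\beta_k=\frac{2}{3U(k-1)}.$$
Above it, reproduction succeeds w.h.p. Below it, every plan fails w.h.p.

**Corollary 3.** *We have $\beta_1=2/3$ and $0.245<\beta_2<0.296$. For $k\ge2$,*
$$\frac1{3k}\le\beta_k<\frac2{3k}.$$
*Moreover $k\beta_k\to2\mu/3$, where $\mu=\int_0^1D\in[1/2,\,1-1/\pi]$.*

*Proof.* The $\xi_j$ lie in $(0,1]$ and have mean $\mu$. Thus $U(0)=1$, and $U(k-1)>k$ for $k\ge2$ because $P(\xi_1+\dots+\xi_k\le k-1)>0$. Wald's identity gives $U(k-1)\le k/\mu\le2k$, and the elementary renewal theorem gives the limit.

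Since $2x/\pi\le P(\xi_1\le x)\le x$ on $[0,1]$, induction shows that $P(\xi_1+\dots+\xi_j\le x)$ lies between $(2x/\pi)^j/j!$ and $x^j/j!$ there. For $j=1$ and $x=1$ it equals one. Hence $e^{2/\pi}+1-2/\pi\le U(1)\le e$. ∎

For comparison, take $t=1$ and $h_s=Ms$, so that windows change only between passes. The proof of Theorem 2(ii) then gives $k$ in place of $U(k-1)$. The memory exponents are as follows.

| Passes | Zooming between passes | Optimal plan |
|---|---|---|
| 1 | $2/3$ | $2/3$ |
| 2 | $1/3$ | between $0.245$ and $0.296$ |
| $k$ large | $2/(3k)$ | $(2\mu+o(1))/(3k)$ |

For large $k$, revising the windows while reading reduces the exponent by between 31 and 50 percent. No fixed number of passes brings the memory down to $N^{o(1)}$.

## 4. Discussion and Concluding Remarks

Multistage zooming matches the distribution of the full-data isotonic estimate with very little memory. Matching its value requires polynomial memory, and the exponent depends only on the number of passes. The regression function and the error distribution do not enter.

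The results concern exponents for fixed $k$. We have not charged for computing the lists $\mathcal L_\rho$, and we make no claim about performance at moderate $N$. We do not know a closed form for $D$. It also remains open whether the endpoints of the likelihood ratio interval recommended by Tang et al. (2013) have the same memory exponents as $d_I$.

## Appendix: Proofs

### A.1 Preliminaries

We use three standard facts.

**(F1)** Let $P,\tilde P$ be sequences of laws. If $dP/d\tilde P$ is tight under $P$, then $P$ is contiguous to $\tilde P$. Contiguity passes to images of the two laws, and it implies $\log(dP/d\tilde P)=O_P(1)$.

**(F2)** The minimizer $\tau$ of a Brownian motion $W$ on a compact interval has the arcsine law. For each $\kappa>0$ there is a random $c>0$ such that $W(u)-W(\tau)\ge c|u-\tau|^{1/2+\kappa}$ for all $u$. This follows from the decomposition at $\tau$ into two meanders (Denisov 1984), their absolute continuity with respect to the Bessel process (Imhof 1984), and the lower envelope of that process (Dvoretzky and Erdős 1951).

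**(F3)** A centered random walk whose steps have variance $\sigma^2$ and a finite moment generating function near 0 can be coupled with $\sigma$ times a Brownian motion, with maximal error $O_P(\log n)$ over $n$ steps (Komlós, Major and Tusnády 1976).

We first work in an idealized model. Let $W_1,\dots,W_t$ be independent standard Brownian motions on $[0,1]$, and let $\bar W=t^{-1/2}\sum_jW_j$. Cells of level $l$ now have length $B^{-l}$, and $I_l$ denotes the one containing the minimizer of $\bar W$.

For a cell $I$, let $V_{I,j}$ and $\bar V_I$ be the increments of $W_j$ and $\bar W$ on $I$, rescaled to standard Brownian motions on $[0,1]$. Let $J_I$ be the child containing the minimizer of $\bar W$ over $I$, so that $I_{l+1}=J_{I_l}$. Given $A\subset\{1,\dots,t\}$ with $|A|=\rho t$, write
$$\bar V_I=\sqrt\rho\,Z_I+\sqrt{1-\rho}\,W'_I,$$
where $Z_I$ and $W_I'$ are the standardized sums of the $V_{I,j}$ over $A$ and over its complement.

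For $I$ of level $l$ and $y\ge0$, let $E_I(y)$ be the following event: at every level-$l$ grid point, $\bar W$ is at least its value at the nearer endpoint of $I$ minus $y|I|^{1/2}$. This event is determined by the level-$l$ grid values, and it is independent of $(V_{I,j})_{j\le t}$.

**Lemma 4.** *Uniformly in $B$ and $l$:*

*(a) $\sum_IP(E_I(y))\le C(1+y)^2$, where the sum is over the cells of level $l$.*

*(b) The oscillation of $\bar V_{I_l}$ is tight, and $P(E_{I_l}(y))\to1$ as $y\to\infty$.*

*Proof.* A standard Gaussian random walk stays above $-y$ for $i$ steps with probability at most $C(1+y)(i+1)^{-1/2}$. For the $i$th cell this gives
$$P(E_I(y))\le C(1+y)^2\{i(B^l-i+1)\}^{-1/2},$$
and (a) follows by summation.

If $I_l=I$ and $\operatorname{osc}\bar V_I\le y$, then $E_I(y)$ occurs. By independence,
$$P(y<\operatorname{osc}\bar V_{I_l}\le y+1)\le C(2+y)^2P(\operatorname{osc}W_1>y).$$
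This bound is summable over integers $y$, which proves (b). ∎

### A.2 Proof of Proposition 1

Write $\mathbb W$ for Wiener measure and $F=1-D(\rho)$.

*Step 1: one side of the minimum.* Let $\lambda_T$ be the log density of $(\Gamma_{1+v}-\Gamma_1)_{v\le T}$ with respect to $\mathbb W$, evaluated at that path. We claim that
$$\lambda_T/\log T\to F/2\quad\text{in probability}.\tag{A.1}$$

Let $(\mathcal G_v)$ be the filtration of $\Gamma$, and put $q_v=\sqrt\rho\,E(R_v^{-1}\mid\mathcal G_v)$. Since $R$ has drift $1/R$, the innovation process $\hat W_v=\Gamma_v-\int_0^vq$ is a $(\mathcal G_v)$-Brownian motion. The log density of the increments *conditional on* $\mathcal G_1$ is therefore
$$\int_1^{1+T}q\,d\hat W+\frac12\int_1^{1+T}q_v^2\,dv$$
(Liptser and Shiryaev 2001, Chapter 7).

As a process in $\log v$, $vq_v^2$ is a fixed function of the scaling flow of the underlying four-dimensional Brownian motion. It is thus stationary and ergodic, with mean $F$. The second term above is $(F/2+o(1))\log T$ almost surely. The first has variance $F\log(1+T)$.

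It remains to remove the conditioning. Let $\nu$ be the law of $(R_{1+v}-R_1)_{v\le T}$, and let $\nu_y$ be its law given $R_1=y$. The Bessel process is the harmonic transform of killed Brownian motion, so
$$\frac{d\nu_y}{d\mathbb W}(w)=\frac{y+w(T)}y\,1\{\min w\ge-y\}.$$
Integrating over $R_1\ge y$ gives
$$\frac{d\nu}{d\mathbb W}(w)\ge c(y)\{y+w(T)\}1\{\min w\ge-y\},\qquad c(y)=E(R_1^{-1};R_1\ge y)>0.\tag{A.2}$$
In particular $\nu_y\le\nu/\{yc(y)\}$ for every $T$. By (F1), the joint law of $\Gamma|_{[0,1]}$ and the later increments is contiguous to the product of its marginals. The conditional and unconditional log densities therefore differ by $O_P(1)$. This proves (A.1).

*Step 2: both sides.* Rescale $W$ to a standard Brownian motion on $[0,B]$. For cell $i$, split the path into its increments $w_0$ inside the cell and its increments $w_-,w_+$ read outward from the two endpoints. The latter have durations $T_-=i-1$ and $T_+=B-i$.

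Define a second law $\tilde P$ for $(J,W)$. Under it, $J$ has its true marginal $\pi_i=P(J=i)$. Given $J$, the three pieces $w_0,w_-,w_+$ are independent with laws $\mathbb W,\nu,\nu$.

Under the true law, $\min w_\pm\ge-y$ with $y=\operatorname{osc}w_0$. By (A.2),
$$\frac{dP}{d\tilde P}\le\frac1{\pi_J\,c(y)^2\,\{y+w_-(T_-)\}\{y+w_+(T_+)\}}.$$
This bound is tight under $P$, for three reasons. The arcsine law gives $\pi_J\ge2/(\pi B)$. Lemma 4 shows that $y$ is tight. Finally, $B^{-1/2}w_\pm(T_\pm)$ converge to the positive variables $W(1)-\min W$ and $W(0)-\min W$, in the original scale.

Now write $Z=\sqrt\rho\,W+\sqrt{1-\rho}\,W''$ with $W''$ independent of $W$, and define $Z$ in the same way under $\tilde P$. Relative to the product of the law of $J$ and $\mathbb W$, the pair $(J,Z)$ has density $p_Z(J)/\pi_J$ under $P$. Under $\tilde P$ it has density $\exp(\lambda_{T_-}+\lambda_{T_+})$, evaluated at the two outer pieces of $Z$. Since $\log T_\pm=\log B+O_P(1)$, (F1) and (A.1) give
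$$\log\{p_Z(J)/\pi_J\}=\{F+o_P(1)\}\log B.$$
Together with $\log\pi_J=-\log B+O_P(1)$, this proves the convergence.

*Step 3: properties of $D$.* We have $ER_1^{-1}=(2/\pi)^{1/2}$ and $ER_1^{-2}=1$. Jensen's inequality gives the two bounds, and $D(1)=0$. The bounds give continuity at 0.

The conditional expectation in (2.1) is at least as close to $R_1^{-1}$ in $L^2$ as is $1/\max(\Gamma_1,\zeta)$. Letting $\rho\uparrow1$ and then $\zeta\downarrow0$ gives continuity at 1.

Since $P\{p_Z(J)<B^{-1-x}\}\le B^{-x}$, uniform integrability gives $H(J\mid Z)/\log B\to D(\rho)$, where $H$ is entropy. Adding independent noise to $Z$ shows that $D$ is nonincreasing. Taking $W=\bar W$, we have
$$H(J\mid W_1,\dots,W_s)-H(J\mid W_1,\dots,W_{s+1})=\mathrm I(W_{s+1};J,W_1,\dots,W_s),$$
where $\mathrm I$ is mutual information. By exchangeability, the right side is nondecreasing in $s$. So $D$ is concave on the rationals. Being monotone, it is continuous and concave on $(0,1)$. ∎

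We need two robust forms of the proposition.

**Lemma 5.** *Fix $\rho\in[0,1]$ and $\eta>0$, and let $B\to\infty$.*

*(a) There are functions $\chi_B\ge0$ with $E\chi_B(Z)\to0$ such that $p_z(\mathcal L_\rho(\tilde z))\ge1-\chi_B(z)$ whenever $\|\tilde z-z\|_\infty\le1/B$.*

*(b) Let $\psi_B(z,y)$ be the largest probability that the law of $J$ given $Z=z$ and $W'(1)=y$ assigns to a set of at most $B^{D(\rho)-\eta}$ cells. Then $E\psi_B(Z,W'(1))\to0$.*

*Proof.* (a) The list $\mathcal L_\rho(z)$ contains every cell of probability at least $B^{-D(\rho)-\eta}$. Hence $Ep_Z(\mathcal L_\rho(Z))\to1$.

Let $g(z)$ be the probability, given $Z=z$, that the two smallest cell minima of $W$ differ by at most $2/B$. W.h.p. the minimizer is at least $B^{-3/2}$ from the grid. So (F2) with $\kappa=1/10$ gives $Eg(Z)\to0$.

If $\|\tilde z-z\|_\infty\le1/B$, then $p_z$ and $p_{\tilde z}$ are within $g(z)$ in total variation. Since $\mathcal L_\rho(\tilde z)$ is optimal for $p_{\tilde z}$, we may take $\chi_B(z)=1-p_z(\mathcal L_\rho(z))+2g(z)$.

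(b) Let $\mathcal A(z,y)$ be an optimal set. Fix $\zeta\in(0,1)$, put $B'=\lfloor(1-\zeta)B\rfloor$, and let $J'$ be the minimizing cell among the first $B'$. Then $\limsup P(J\ne J')=O(\sqrt\zeta)$.

The joint law of $W'|_{[0,B'/B]}$ and $W'(1)$ has density at most $\zeta^{-1/2}\exp\{W'(1)^2/2\}$ relative to the product of its marginals. By (F1), in proving $P\{J'\in\mathcal A(Z,W'(1))\}\to0$ we may replace $W'(1)$ by an independent copy.

By Proposition 1 with $B'$ cells, the realized value of $J'$ w.h.p. has conditional probability at most $B^{-D(\rho)+\eta/2}$ given $Z$. After the replacement, the probability in question is thus at most $o(1)+B^{-\eta/2}$. Now let $\zeta\downarrow0$. ∎

### A.3 Reduction to the Idealized Model

Split the file into $n_0\le N^{1-c_0}$ initial records, with $c_0>0$ fixed, and $t$ segments of $n$ records. Let $S_0,S_1,\dots,S_t$ be their contributions to $S$, and put $S'=S-S_0$.

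Fix an integer $K\ge2$. The *window* is the range of
$$x(u)=(\lfloor N^{1/3}d_0\rfloor-K+u)N^{-1/3},\qquad0\le u\le2K.$$
It consists of $2K$ cells of level 0.

**Lemma 6.** *On an extended probability space there are processes $W_1,\dots,W_t$ on $[0,2K]$ and a law $Q$, mutually contiguous with $P$, with the following properties. Under $Q$, the $W_j$ are standard Brownian motions, and the initial records and the pairs $\omega_j=(\text{segment }j,W_j)$ are all independent. Moreover:*

*(a) $\sup_u|S_j(x(u))-S_j(x(0))-\sigma(nN^{-1/3})^{1/2}W_j(u)|=O_P(\log N)$ for $j\ge1$.*

*(b) Let $\tau$ minimize $\bar W$ on $[0,2K]$, and let $\kappa>0$. W.h.p. $S(x(\cdot))$ and $S'(x(\cdot))$ have the same minimizers on $[0,2K]$, all within $N^{-2/3+\kappa}$ of $\tau$.*

*(c) With $P$-probability $1-O(K^{-3})$, we have $S(x)>S(d_0)+N^{1/3}$ for all $x$ outside the window. The same holds for $S'$.*

*Proof.* (a) Treat each segment separately. A record falls in the window with probability $2KN^{-1/3}\to0$. So the records of the segment in the window can be coupled to agree w.h.p. with a marked Poisson process of rate $n$.

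Apply (F3) to the sums of its errors over consecutive intervals of length $1/n$. The fluctuations within these intervals are uniformly $O_P(\log N)$. The cumulative sum of $m(X_i)-\theta_0$ has bounded variance on the window, so by Doob's inequality it stays within $O_P(1)$ of its mean.

This gives (a), with $W_j$ equal to a Brownian motion plus a deterministic drift whose derivative is bounded uniformly in $N$. Define $Q$ by removing these drifts with the Cameron–Martin density. That density is a product over $j$, and its logarithm is Gaussian with bounded mean and variance. Independence and mutual contiguity follow.

(b) We may assume $\kappa<c_0$. Put $y=N^{1/3}|u-\tau|^{1/2}$, and suppose $|u-\tau|\ge N^{-2/3+\kappa}$, so that $y\ge N^{\kappa/2}$. By (a) and (F2), w.h.p. for all such $u$,
$$S'(x(u))-S'(x(\tau))\ge yN^{-\kappa/4}.$$
Bernstein's inequality and a union bound over a grid of mesh $1/N$ give, w.h.p. and uniformly in $u$,
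$$|S_0(x(u))-S_0(x(\tau))|\le(1+N^{-c_0/2}y)\log^3N.$$
The first bound dominates the second, so no such $u$ minimizes either process.

The initial records are independent of $\tau$. The expected number of them within $N^{-1+\kappa}$ of $x(\tau)$ is $O(N^{\kappa-c_0})$. So w.h.p. $S-S'$ is constant on that neighborhood.

(c) On the shell $2^i\le N^{1/3}|x-d_0|<2^{i+1}$, the mean of $S(x)-S(d_0)$ is at least $c4^iN^{1/3}$. The supremum of the absolute centered process has second moment at most $C2^iN^{2/3}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Apply Chebyshev's inequality and sum the resulting bounds $O(8^{-i})$ over the shells that meet the complement of the window. The argument for $S'$ is identical. ∎

Under $Q$, each of the $2K$ level-0 cells carries a copy of the idealized model of Section A.1.

### A.4 Proof of Theorem 2(i)

The argument adapts round elimination for pointer chasing (Nisan and Wigderson 1993), which Chakrabarti, Cormode and McGregor (2008) applied to randomly ordered streams. In our setting a subset of the segments determines the next pointer only in part, to the extent measured by $D$.

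By fixing its external randomness at a favorable value, we may assume that the plan is deterministic. Use the schedule of Section 2.5, but now put
$$b=N^\beta,\qquad B=\lceil N^{\beta/\{(1-3\delta)M\}}\rceil.$$
Since $h\le(1+\delta)MU(k-1)$, we can choose $\delta$ so small that
$$B^{h+1}=o(N^a).\tag{A.3}$$

Apply Lemma 6 with $n_0<t$, and include the initial records in $\omega_1$. Work under $Q$ in one level-0 cell, identified with $[0,1]$.

Let $\Pi_s$ be the sequence of memory states after steps $1,\dots,s$. Each event $\{\Pi_s=\pi\}$ is an intersection of $t$ events, the $j$th depending only on $\omega_j$. Hence **the $\omega_j$ remain independent given $\Pi_s$**.

For a random cell $\mathcal I$, write $Q[\mathcal I\mid\mathcal F]$ for the conditional probability of its realized value. Consider the following statement.

> $\mathsf H(s,l)$: for each $j$, any set of at most $bB$ cells of level $l$ that is determined by $(\Pi_s,\omega_j)$ w.h.p. does not contain $I_l$.

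Passing to ancestors shows that $\mathsf H(s,l)$ implies $\mathsf H(s,l')$ for $l'\ge l$.

**Lemma 7.** *Suppose that $s=0$ or that $\mathsf H(s,l)$ holds. Let $|A|=\rho t$, and let $\mathcal F\subset\sigma(\Pi_s,(\omega_j)_{j\in A})$. Then for every $\eta>0$, w.h.p.*
$$Q[I_{l+1}\mid\mathcal F,I_l]\le B^{-D(\rho)+\eta}.$$

*Proof.* The case $\rho=1$ is trivial, so assume $\rho<1$. Let $G_j$ be the vector of increments of $W_j$ over the level-$l$ cells, and let $V^\circ_{I,j}$ be the bridge of $V_{I,j}$. For fixed $j$, these bridges are independent of each other and of $G_j$. Consequently
$$\sum_I\mathrm I(V^\circ_{I,j};\Pi_s\mid G_j)\le H(\Pi_s)\le ktb.$$

Call $I$ *$j$-bad* if the law of $V^\circ_{I,j}$ given $(\Pi_s,G_j)$ is farther than $B^{-1/4}$ from the Brownian bridge law in total variation. By Pinsker's inequality, the expected number of $j$-bad cells is $O(bB^{1/2})$. So w.h.p. there are at most $bB$ of them.

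The set of $j$-bad cells is determined by $(\Pi_s,\omega_j)$. Apply $\mathsf H(s,l)$ to this set, replacing it by the empty set when it is too large. It follows that w.h.p. $I_l$ is *good*, meaning not $j$-bad for any $j$. If $s=0$, every cell is good.

Let $\mathcal A_I$ be the set of children whose conditional probability, given $\mathcal F$ and $I_l=I$, exceeds $B^{-D(\rho)+\eta}$. It is $\mathcal F$-measurable and has at most $B^{D(\rho)-\eta}$ elements. Put
$$\mathcal K=\sigma(\Pi_s,(\omega_j)_{j\in A},G_1,\dots,G_t).$$
This $\sigma$-field determines $\mathcal A_I$, $Z_I$, $W'_I(1)$, the event $E_I(y)$, and whether $I$ is good.

Given $\mathcal K$, the bridges $V^\circ_{I,j}$ with $j\notin A$ are independent, and each has its law given $(\Pi_s,G_j)$. For good $I$, therefore,
$$Q(J_I\in\mathcal A_I\mid\mathcal K)\le\psi_B(Z_I,W'_I(1))+tB^{-1/4}.$$
Unconditionally, the right side is independent of $E_I(y)$. Hence
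$$\begin{aligned}Q(I_{l+1}\in\mathcal A_{I_l})&\le o(1)+Q(E_{I_l}(y)^c)+\sum_IQ(E_I(y),\ I\text{ good},\ J_I\in\mathcal A_I)\\&\le o(1)+Q(E_{I_l}(y)^c)+C(1+y)^2\{E\psi_B+tB^{-1/4}\}.\end{aligned}$$
Let $N\to\infty$ and then $y\to\infty$, using Lemmas 4 and 5(b). ∎

We now prove $\mathsf H(s,h_s)$ for $1\le s\le s^*$ by induction on $s$. Fix $j$ and put $\mathcal F=\sigma(\Pi_s,\omega_j)$.

Let $l<h_s$ and $r=r(l)$. Either $r=1$, or $\mathsf H(r-1,l)$ holds by induction because $l\ge h_{r-1}$. The $\sigma$-field $\mathcal F$ is determined by $\Pi_{r-1}$, by $\omega_j$, and by the segments read in steps $r,\dots,s$. So Lemma 7 applies at time $r-1$, with a set $A$ of size $\min(t,s-r+2)$.

Take $\eta=1/h$, multiply over $l$, and use (2.3) with $i=2$. W.h.p.,
$$Q[I_{h_s}\mid\mathcal F]=\prod_{l<h_s}Q[I_{l+1}\mid\mathcal F,I_l]\le B^{-(1-2\delta)M+1}.$$
An $\mathcal F$-measurable set of at most $bB\le B^{(1-3\delta)M+1}$ cells thus contains $I_{h_s}$ with probability at most $o(1)+B^{2-\delta M}\to0$. This completes the induction.

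Step $s^*$ is the last reading of segment 1, so $\tilde d$ is determined by $(\Pi_{s^*},\omega_2,\dots,\omega_t)$. Since $D(1-1/t)\ge1/t$, Lemma 7 gives $Q[I_{h+1}\mid\tilde d,I_h]\to0$ in probability. Only boundedly many cells of level $h+1$ lie within $B^{-h-1}$ of a given point. So w.h.p. the output, in the coordinate $u$, is farther than $B^{-h-1}$ from the minimizer of $\bar W$ in the chosen level-0 cell.

A union bound over the $2K$ cells gives $N^{1/3}|\tilde d-x(\tau)|>B^{-h-1}$ w.h.p. under $Q$, and hence under $P$. By Lemma 6(b,c),
$$N^{1/3}|d_I-x(\tau)|\le N^{-2/3+\kappa}$$
with probability $1-O(K^{-3})-o(1)$. Take $\kappa<2/3-a$, use (A.3), and let $K\to\infty$. ∎

### A.5 Proof of Theorem 2(ii)

Use the parameters of Section 2.5. We have $h\ge MU(k-1)-1$ and $B^{L_0}>N^{2/3}B^{-4}$. If $a<\min\{\beta U(k-1),2/3\}$, choose $\delta$ so small that $B^L\ge N^{a'}$ for some $a'>a$ and all large $N$. If $\beta U(k-1)>2/3$, choose it so that $L=L_0$ for the exact version.

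*Memory.* During step $s\le s^*$, a live cell of an opened level $l$ has at most $2B^{D((s-r(l))/t)+\eta}$ live children. This includes the case $r(l)=s$, since $D(0)=1$. By (2.3) with $i=0$, there are $O(B^{(1+2\delta)M+2})$ live cells in all. No cell is added after step $s^*$.

Each live cell holds at most $B^3$ bins. In the exact version, a level-$L$ cell contains fewer than $B^4$ records on average, and w.h.p. none contains more than $2B^4$. Since $\delta M\ge7$, the memory used is
$$O(B^{(1+2\delta)M+6}\log N)=o(N^\beta).$$

*Survival.* Apply Lemma 6, with the pilot as the initial records. W.h.p. all $2K$ level-0 cells of the window are live. Work under $Q$ in one of them, and fix a level $l<L$ and a pruning step. Let $A$ be the set of segments that the bins of level $l$ have seen by then.

Define $\tilde Z_I$ from these segments for every level-$l$ cell, whether live or not. Its distance from $Z_I$ has four sources, each bounded uniformly in $I$:

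- The coupling in Lemma 6(a) contributes $O_P(B^{-2}\log N)$, since $N^{2/3}B^{-l}\ge B^4$.
- Linear interpolation contributes $O_P(B^{-3/2}\sqrt{\log N})$, by Lévy's modulus of continuity.
- Estimating $\sigma$ contributes $O_P(N^{-1/3}\sqrt{\log N})$.
- Rounding contributes $O_P(N^{-4})$.

Thus w.h.p. $\max_I\|\tilde Z_I-Z_I\|_\infty\le1/B$.

Condition on the pilot, on $(\omega_j)_{j\in A}$, and on the increments outside $I$ of the remaining $W_j$. This determines $\tilde Z_I$, $Z_I$ and $E_I(y)$, and it leaves $J_I$ with law $p_{Z_I}$. By Lemmas 4(a) and 5(a),
$$\sum_IQ\big(E_I(y),\ \|\tilde Z_I-Z_I\|_\infty\le1/B,\ J_I\notin\mathcal L_\rho(\tilde Z_I)\big)\le\sum_IE_Q\big[1_{E_I(y)}\chi_B(Z_I)\big]\le C(1+y)^2E\chi_B\to0.$$
By Lemma 4(b), w.h.p. $I_{l+1}$ survives this pruning.

The numbers of levels, steps and level-0 cells in the window are bounded. So w.h.p. under $Q$, and hence under $P$, the level-$L$ cell $I^*$ containing $x(\tau)$ is a leaf.

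*The output.* Restrict to the event in Lemma 6(c).

Consider first the exact version. W.h.p. $\tau$ is at least $B^{-L-1}\ge B^2N^{-2/3}$ from the level-$L$ grid. By Lemma 6(b) with $\kappa$ small, $d_I$ then lies in $I^*$ and is the largest global minimizer of $S'$. It is therefore stored and reported, up to rounding.

Now consider the other version. By Lemma 6(a) and Lévy's modulus, the value of $S'$ at the left endpoint of $I^*$ exceeds the minimum of $S'$ by
$$O_P(N^{1/3}B^{-L/2}\log N)=o_P(N^{1/3}).$$
The same bound holds at $\tilde d$. So w.h.p. $\tilde d$ lies in the window, say $\tilde d=x(u)$. By Lemma 6(a) and (F2), for every $\kappa>0$,
$$|u-\tau|^{1/2+\kappa}=O_P(B^{-L/2}\log N).$$
Since $B^L\ge N^{a'}$, taking $\kappa$ small gives $|u-\tau|=o_P(N^{-a})$. Lemma 6(b) gives $N^{1/3}|d_I-x(\tau)|=o_P(N^{-a})$ as well.

In both versions the failure probability is $O(K^{-3})+o(1)$. The procedure does not depend on $K$, so letting $K\to\infty$ completes the proof. ∎

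## References

Banerjee, M. and Durot, C. (2018). Removing the curse of superefficiency: an effective strategy for distributed computing in isotonic regression. arXiv:1806.08542.

Chakrabarti, A., Cormode, G. and McGregor, A. (2008). Robust lower bounds for communication and stream computation. *Proc. STOC*.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* 28.

Domingos, P. and Hulten, G. (2000). Mining high-speed data streams. *Proc. KDD*.

Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symposium*.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* 38.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* 21.

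Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Mallik, A., Banerjee, M. and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.

Munro, J. I. and Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.

Pham, H., Ta, H. and Vu, H. T. (2024). Finding decision tree splits in streaming and massively parallel models. arXiv:2403.19867.

Ta, H. and Vu, H. T. (2026). Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.

Tang, R., Banerjee, M. and Michailidis, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. *Ann. Statist.* 39.

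Tang, R., Banerjee, M., Michailidis, G. and Mankad, S. (2013). Two-stage plans for estimating a threshold value of a regression function. arXiv:1304.4637.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
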